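# Sharp temperature bounds for the mean-field k-cardinality assignment problem

Claude

*Autonomous unpublished manuscript*

Koehl and Orland solve the $k$-cardinality assignment problem for an $N_1\times N_2$ cost matrix by cooling a mean-field model. For a unique optimum with energy gap $\Delta$, they bound the error on the assignment matrix at inverse temperature $\beta$ by $O(N_1N_2/\beta\Delta)$, so that round-off is exact once $\beta\Delta$ is of order $N_1N_2$. We replace these estimates with sharp ones for all $2\le k\le\min(N_1,N_2)$. Let $M=\max(N_1-k,1)\max(N_2-k,1)$, let $K$ be $k$ plus the number of dimensions $N_r$ that exceed $k$, and let $\theta=(\beta\Delta-2\ln M)/(2K)$. For $\theta\ge\ln3$, we prove that the worst-case entrywise error lies between $1/(e^\theta+1)$ and $1/(e^\theta-1)$. The upper bound also holds for each entry with its own gap and, in degenerate problems, for the distance to the optimal plan of maximum entropy. For a unique optimum, round-off is exact whenever $\beta\Delta\ge1.95k+2\ln M+5$. The worst-case threshold is $\kappa k+2\ln M+o(k)$, where $\kappa$ is a universal constant between 1.52 and 1.95. Finally, we show that the published stopping criterion can accept a nonoptimal assignment, and we correct it.

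## I. INTRODUCTION

Many allocation problems come down to choosing $k$ entries of a cost matrix, no two in the same row or column, with the smallest possible sum. This is the $k$-cardinality assignment problem [1]. Statistical physics offers a continuous route to its solution: one minimizes a free energy over fractional assignments, lowers the temperature, and rounds the result [2–4]. The method parallelizes well. This paper asks how far the temperature must be lowered.

Koehl and Orland [4] gave an answer for their mean-field matrix $\overline G_\beta$. If the optimal assignment $G^*$ is unique and the next best one costs $\Delta$ more, their Theorems 5 and 6 state that

$$\max_{i,j}|\overline G_\beta(i,j)-G^*(i,j)|\le\frac{(N_1N_2+N_1+N_2)\ln2}{\beta\Delta},\tag{1}$$

and that round-off is exact when the right-hand side is below $1/2$. The argument goes back to Kosowsky and Yuille [2]. Its numerator is an upper bound on the entropy, and using the true maximum of the entropy lowers it to order $k\ln(N_1N_2)$.

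Entropic relaxations are known to converge exponentially at low temperature. This was shown asymptotically by Cominetti and San Martín for linear programs [5], and by Sharify, Gaubert, and Grigori for balanced assignments, degenerate or not [6]. Weed [7] obtained an explicit estimate. Applied to the present model, it requires $\beta\Delta\ge N_1N_2$. For balanced problems of size $N$ with the Shannon entropy, he also showed that $\beta\Delta$ of order $N$ can be necessary, against a sufficient order $N\ln N$. Müller, Çaycı, and Montúfar [8] improved the decay rate to the smallest slope of the cost along an edge of the polytope leaving the optimum, and they treated degenerate optima as well. The asymptotic rate in Eq. (8) below already follows from their work. Their estimate for a unique optimum, however, has a power of $\beta$ as a prefactor, and it applies only when $\beta\Delta$ is at least of order $k\ln(N_1N_2)$. To our knowledge, that order is the best guarantee for round-off available so far.

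Our aims are to

(i) Bound the error on each entry by means of the gap of that entry alone,

(ii) Determine the worst-case error at low temperature, including its prefactor,

(iii) Show that the round-off threshold has the order of the *sum* $k+\ln(N_1N_2)$, and find its asymptotic form, and

(iv) Provide a valid stopping test, and extend the error bound to degenerate problems.

We view the error as a circulation in the residual graph of $G^*$, a standard object in network flow theory [9]. The identity that it satisfies along cycles is a version of the cyclical invariance of entropic transport [10]. Settling variables one at a time is in the spirit of arc fixing [11], and our simplest lower bound adapts the long cycle of Ref. [7]. The main new ingredient is an entropy inequality for circulations, Lemma 1. In it, each assigned pair contributes an amount independent of the size of the problem, and the unassigned rows and columns contribute only $2\ln M$ in total.

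Section II sets up the model, and Sec. III states the error bounds and the round-off threshold. Section IV discusses termination, Sec. V covers degenerate problems, and Sec. VI concludes. The proofs are in the Appendices.

## II. THE k-CARDINALITY ASSIGNMENT PROBLEM AT FINITE TEMPERATURE

### A. The mean-field assignment matrix

Throughout, $2\le k\le\min(N_1,N_2)$, $\beta>0$, and $C$ is a real $N_1\times N_2$ matrix. Let $\mathcal P$ be the polytope of nonnegative matrices $G$ with row sums $n_1(i)\le1$, column sums $n_2(j)\le1$, and total sum $k$. Its vertices are its 0–1 matrices, the $k$-assignments [12]. The energy is $U(G)=\sum_{i,j}C(i,j)G(i,j)$, with minimum $U^*$.

The *variables* of the problem are the entries $G(i,j)$, the sums $n_1(i)$ if $N_1>k$, and the sums $n_2(j)$ if $N_2>k$. The omitted sums equal 1 on all of $\mathcal P$. We write $G(a)$ for the value of a variable $a$, and set

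$$f(x)=-x\ln x-(1-x)\ln(1-x),\qquad \ell(x)=f'(x)=\ln\frac{1-x}{x}.$$

The function $\ell$ is strictly decreasing. The mean-field matrix is

$$\overline G_\beta=\operatorname*{argmin}_{G\in\mathcal P}\,[\beta U(G)-S(G)],\qquad S(G)=\sum_a f(G(a)).\tag{2}$$

It is unique by strict convexity. All its variables lie in $(0,1)$, because this is true of the uniform matrix in $\mathcal P$ and $f$ has infinite slope at 0 and 1.

For $k<\min(N_1,N_2)$, the stationarity condition is

$$\beta C(i,j)=\ell(G(i,j))+\ell(n_1(i))+\ell(n_2(j))+\text{const}.\tag{3}$$

With $\beta\lambda(i)=-\ell(n_1(i))$ and $\beta\mu(j)=-\ell(n_2(j))$, this is the saddle-point system (10)–(13) of Ref. [4]. Thus $\overline G_\beta$ is the matrix studied there. For $k=\min(N_1,N_2)$, some multipliers of that system are infinite, and we use Eq. (2) as the definition.

### B. Energy gaps and size parameters

Let $\Delta$ be the difference between the two lowest distinct energies of $k$-assignments, when these energies are not all equal. Given an optimal assignment $G^*$, the gap of a variable $a$ is

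$$\Delta_a=\min\{U(G)-U^*:\ G\text{ is a }k\text{-assignment},\ G(a)\ne G^*(a)\}.$$

Either $\Delta_a=0$ or $\Delta_a\ge\Delta$. Only the second case occurs when the optimum is unique.

Let $\sigma\in\{0,1,2\}$ be the number of indices $r$ with $N_r>k$. We define

$$K=k+\sigma,\qquad M_r=\max(N_r-k,1),\qquad M=M_1M_2,\tag{4}$$

$$\theta(\tau)=\frac{\tau-2\ln M}{2K},\qquad h(\theta)=\frac1{e^\theta+1},\qquad b(\theta)=\frac1{e^\theta-1}.\tag{5}$$

Here $h$ and $b$ are the Fermi and Bose functions, and $h$ is the inverse of $\ell$.

### C. Rewriting the error as a circulation

Fix a $k$-assignment $G^*$, and label the rows and columns so that $G^*(m,m)=1$ for $m\le k$. Rows and columns with larger indices are called *free*. The residual graph has a node $r_i$ for each row, a node $q_j$ for each column, a node $s$ if $N_1>k$, and a node $t$ if $N_2>k$. It has one arc for each variable:

| Variable | Arc | Cost $c(a)$ |
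|---|---|---|
| $G(m,m)$, $m\le k$ | $q_m\to r_m$ | $-C(m,m)$ |
| any other $G(i,j)$ | $r_i\to q_j$ | $C(i,j)$ |
| $n_1(i)$ | $r_i\to s$ if $i\le k$; $s\to r_i$ if $i>k$ | 0 |
| $n_2(j)$ | $t\to q_j$ if $j\le k$; $q_j\to t$ if $j>k$ | 0 |

A *circulation* is a nonnegative function $x$ on the arcs with equal inflow and outflow at each node. Its cost is $c(x)=\sum_ac(a)x(a)$. A *cycle* is always simple and directed, and is identified with its unit circulation.

*Property 1.* Let $G^*$ be any $k$-assignment, optimal or not.

(a) The formula $x(a)=|G(a)-G^*(a)|$ is an affine bijection from $\mathcal P$ onto the circulations with $x\le1$, and $c(x)=U(G)-U(G^*)$.

(b) The circulation $\epsilon$ associated with $\overline G_\beta$ satisfies, for every cycle $\gamma$,

$$\beta c(\gamma)=\sum_{a\in\gamma}\ell(\epsilon(a)).\tag{6}$$

(c) For any $\beta$, every circulation with all values in $(0,1)$ is the circulation $\epsilon$ of some positive cost matrix.

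*Proof.* See Appendix B. ■

We group the nodes into $K$ *blocks*:

- The $m$th *pair*, for $m\le k$, has inlet $q_m$ and outlet $r_m$.
- The *row hub*, present if $N_1>k$, has inlet $s$ and the $M_1$ free rows as outlets.
- The *column hub*, present if $N_2>k$, has the $M_2$ free columns as inlets and outlet $t$.

An *internal* arc runs from an inlet to an outlet of the same block. Every other arc runs from an outlet to an inlet of a different block.

## III. ERROR BOUNDS AND EXACT ROUND-OFF

Our first result shows that each variable freezes at a temperature controlled by its own gap.

*Theorem 1.* Let $G^*$ be an optimal assignment, not necessarily unique, and let $a$ be a variable with $\theta(\beta\Delta_a)\ge\ln3$. Then

$$|\overline G_\beta(a)-G^*(a)|<b(\theta(\beta\Delta_a)).\tag{7}$$

In particular, if the optimum is unique and $\theta(\beta\Delta)\ge\ln3$, then

$$\max_{i,j}|\overline G_\beta(i,j)-G^*(i,j)|<\frac{1}{M^{-1/K}e^{\beta\Delta/(2K)}-1}.\tag{8}$$

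*Proof.* See Appendix C. ■

The condition $\theta\ge\ln3$ says only that the bound is at most $1/2$. Ties or near ties that do not involve $a$ have no effect on Eq. (7).

The bound improves when the cheap cycles through $a$ stay within a few blocks.

*Theorem 2.* Let $G^*$ be optimal, and split the cycles through $a$ into families $\Gamma_1,\dots,\Gamma_p$. Suppose that the cycles of $\Gamma_m$ cost at least $D_m$ and all lie in one set of $K_m$ blocks. If $\theta_m=(\beta D_m-2\ln M)/(2K_m)\ge\ln3$ for each $m$, then

$$|\overline G_\beta(a)-G^*(a)|<\sum_{m=1}^pb(\theta_m).$$

*Proof.* See Appendix C. ■

In the worst case, Eq. (8) is sharp. For given $k,N_1,N_2$, let $E(\tau)$ be the supremum of $\max_{i,j}|\overline G_\beta(i,j)-G^*(i,j)|$ over all $\beta$ and all cost matrices with a unique optimum and $\beta\Delta\ge\tau$.

*Theorem 3.* If $\theta=\theta(\tau)\ge\ln3$, then

$$\frac1{e^\theta+1}\le E(\tau)\le\frac1{e^\theta-1}.\tag{9}$$

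*Proof.* See Appendix D. ■

Consequently $E(\tau)=M^{1/K}e^{-\tau/(2K)}[1+O(e^{-\theta})]$, uniformly in $k$, $N_1$, and $N_2$.

We now turn to round-off. Let $B=B(k,N_1,N_2)$ be the supremum of $\beta\Delta$ over all $\beta$ and all cost matrices with a unique optimum for which some entry of $\overline G_\beta$ has an error of at least $1/2$. Thus $B$ is the smallest number such that $\beta\Delta>B$ guarantees exact round-off.

*Theorem 4.* (a) Let $G^*$ be optimal. Then $|\overline G_\beta(a)-G^*(a)|<1/2$ for every variable $a$ with

$$\beta\Delta_a\ge1.95k+2\ln M+5.\tag{10}$$

(b) For $k\ge3$,

$$1.52(k-2)+2\ln M\le B\le1.95k+2\ln M+5.\tag{11}$$

(c) There is a universal constant $\kappa$, with $\frac12\ln21\le\kappa\le\frac54+\ln2$, such that

$$B=\kappa k+2\ln M+o(k)\tag{12}$$

as $k\to\infty$, uniformly in $N_1,N_2\ge k$.

*Proof.* See Appendix E. ■

As an example, take the sizes of Fig. 1 of Ref. [4]: $N_1=2000$, $N_2=3000$, and $k=1000$. Equation (1) requires $\beta\Delta$ to exceed about $8.3\times10^6$. With the exact maximum of the entropy, this becomes about $2.6\times10^4$. Theorem 4 places the true worst-case threshold between 1545 and 1985.

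## IV. TERMINATING THE ANNEALING

The gap is not known in advance, so an implementation needs a stopping test. Theorem 7 of Ref. [4] asserts that, for a unique optimum, round-off is exact as soon as exactly $k$ entries of $\overline G_\beta$ are at least $1/2$. This assertion fails for unbalanced problems.

Take $N_1=N_2=3$, $k=2$, and $\beta=1$. Define $C$ by Eq. (3), with constant 8, from the following matrix $G$:

$$G=\frac1{100}\begin{pmatrix}51&1&1\\1&51&1\\47&46&1\end{pmatrix},\qquad C\approx\begin{pmatrix}3.245&8.583&15.951\\7.880&3.948&15.951\\0.773&1.517&13.320\end{pmatrix}.$$

The matrix $G$ belongs to $\mathcal P$ and has all its variables in $(0,1)$, so $G=\overline G_\beta$. The test accepts $\{(1,1),(2,2)\}$, whose cost is about 7.19. The unique optimum is $\{(3,1),(2,2)\}$, with cost about 4.72. It is followed by $\{(1,1),(3,2)\}$, with cost about 4.76. All other assignments use an entry larger than 7.8.

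The faulty step is Lemma 1 of Ref. [4]. Adding $u(i)$ to row $i$ of $C$ changes the energy by $\sum_iu(i)n_1(i)$, and this depends on the assignment when $k<N_1$. The test becomes valid once the row and column sums are checked too.

*Theorem 5.* Suppose that $k$ entries of $\overline G_\beta$ exceed $1/2$ and all others are below $1/2$. Suppose also that every row and column containing none of these $k$ entries has a sum below $1/2$. Then these entries form the unique optimal assignment. Conversely, if the optimum is unique, these conditions hold whenever $\beta\Delta\ge1.95k+2\ln M+5$.

*Proof.* See Appendix F. ■

## V. DEGENERATE ASSIGNMENT PROBLEMS

When several assignments are optimal, Theorem 1 controls the variables on which they all agree. The other variables have fractional limits, which they approach with the same bound. Let $\overline G_\infty$ be the maximizer of $S$ on the optimal face $\{G\in\mathcal P:U(G)=U^*\}$.

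*Theorem 6.* Suppose that the $k$-assignments do not all have the same energy. If $\theta(\beta\Delta)\ge\ln3$, then every variable $a$ satisfies

$$|\overline G_\beta(a)-\overline G_\infty(a)|<b(\theta(\beta\Delta)).\tag{13}$$

*Proof.* See Appendix G. ■

In the excluded case, $\overline G_\beta=\overline G_\infty$ for all $\beta$. For integer costs we have $\Delta\ge1$, so Eq. (13) gives a guarantee that depends only on $\beta$ and the dimensions.

## VI. CONCLUSION

We have replaced the algebraic bound (1) with an exponential one whose rate and prefactor are both exact in the worst case at low temperature. The new bound applies to each variable separately and extends to degenerate problems. For a unique optimum, the worst-case round-off threshold is linear in $k$, and the unassigned rows and columns enter through the additive term $2\ln M$.

We have not found the exact value of $\kappa$. Appendix E characterizes it by an extremal problem on flows and locates it within a factor of 1.28. Our lower bounds concern specially built cost matrices, and typical instances may freeze at higher temperatures.

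## APPENDIX A: BACKGROUND ON CIRCULATIONS AND ENTROPY

The support of a circulation $x$ is the set of arcs where it is positive. For a set $A$ of arcs, let $x(A)=\sum_{a\in A}x(a)$. We say that $A$ *cuts* $x$ if it meets every cycle in the support of $x$. We use four standard facts [9].

(F1) A circulation is a sum of cycles of its support, with positive weights. A 0–1 circulation is a sum of arc-disjoint cycles.

(F2) Given a circulation $\epsilon$ and a set $A$, some circulation $x\le\epsilon$ agrees with $\epsilon$ on $A$ and is cut by $A$. To find it, repeatedly subtract the largest possible multiple of a cycle of the support that avoids $A$.

(F3) The nodes of a directed graph without cycles can be ordered so that all arcs point forward.

(F4) If no cycle has negative cost, there are node potentials $\varphi$ such that $\hat c(a)=c(a)+\varphi(\text{tail of }a)-\varphi(\text{head of }a)\ge0$ for all $a$. Cycles have the same cost under $c$ and $\hat c$.

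We also use Gibbs' inequality [13]. If $y_i\ge0$ have sum $y$, and $p_i>0$ have sum at most 1, then

$$\sum_iy_i\ln\frac1{y_i}\le\sum_iy_i\ln\frac1{yp_i}.\tag{A1}$$

For a sum of at most $m$ terms, taking $p_i=1/m$ gives the bound $y\ln(m/y)$. Terms with zero flow are always read as 0.

## APPENDIX B: PROOF OF PROPERTY 1: THE ERROR CIRCULATION

We have $x(a)=G(a)$ where $G^*(a)=0$, and $x(a)=1-G(a)$ where $G^*(a)=1$. After this substitution, conservation at $r_i$ reads $\sum_jG(i,j)=n_1(i)$, with $n_1(i)=1$ if $s$ is absent. Conservation at $s$ reads $\sum_in_1(i)=k$. The nodes $q_j$ and $t$ give the corresponding column equations. Together with $0\le x\le1$, these are the constraints defining $\mathcal P$. The formula for $c(x)$ follows from the table of costs. This proves (a).

Since $f(x)=f(1-x)$, the circulation $\epsilon$ minimizes $\beta c(x)-\sum_af(x(a))$. Its values lie in $(0,1)$, so it can be varied in both directions along any cycle. Setting the derivative to zero gives (b).

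For (c), let $G$ correspond to the given circulation. Define $C$ by Eq. (3), omitting any row or column sums that are not variables, with a constant large enough to make $C$ positive. The gradient of $\beta U-S$ at $G$ is then a constant matrix. Since the total sum is fixed on $\mathcal P$, convexity shows that $G=\overline G_\beta$. ■

By part (a), every cycle corresponds to a $k$-assignment. If $G^*$ is optimal, all cycles therefore have nonnegative cost, and those through $a$ cost at least $\Delta_a$.

## APPENDIX C: PROOF OF THEOREMS 1 AND 2: UPPER BOUNDS ON THE ERROR

### 1. An entropy inequality

For a circulation $x<1$, let $H(x)=\sum_ax(a)\ell(x(a))$.

*Lemma 1.* Let $x$ be a circulation supported in a set of $K'$ blocks. Suppose that $A$ cuts $x$ and that $\delta=x(A)\in(0,1/2]$. Then

$$\frac{H(x)}\delta<2\ln M+2K'\ln\Big(1+\frac1\delta\Big).\tag{C1}$$

If $\delta=1/2$, we also have

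$$2H(x)\le2\ln M+\Big(\frac54+\ln2\Big)k+\Big(\frac4e+\ln2\Big)\sigma.\tag{C2}$$

*Proof.* We call the set of arcs from a block $u$ to another block $w$ a *bundle*, and write $y_{uw}$ for its total flow. Let $v_u$ be the total flow on the internal arcs of $u$. By conservation, $v_u=\sum_wy_{uw}=\sum_wy_{wu}$.

(i) *Ordering the blocks.* Call $q_m$, $s$, and $t$ the *gates* of their blocks. Each visit of a cycle to a block passes through the gate, so there is at most one such visit. Decompose $x$ by (F1). Each cycle meets $A$, so the weights add up to at most $\delta$. Hence $x\le\delta$ and $v_u\le\delta$.

By (F3), order the nodes so that the arcs of the support outside $A$ point forward. Number the blocks $1,\dots,K'$ in the order of their gates. For $u\ne w$, let $d(u,w)\in\{1,\dots,K'-1\}$ be congruent to $w-u$ modulo $K'$.

Along a cycle $\gamma$ of the support, the sum of $d(u,w)$ over consecutive blocks is $K'$ times the number of steps with $w<u$. For each such step, $\gamma$ uses an arc of $A$ between the two gates. The sum is therefore at most $K'|\gamma\cap A|$. Adding over the weighted cycles gives

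$$\sum_{u,w}y_{uw}\,d(u,w)\le K'\delta.\tag{C3}$$

(ii) *Grouping the arcs.* The internal arc of a pair contributes $v_u\ln[(1-v_u)/v_u]$ to $H$. For all other arcs we use $\ell(x)\le\ln(1/x)$, and apply Eq. (A1) with uniform weights to each hub and each bundle.

The internal arcs of the row and column hubs contribute at most $v_u\ln(M_1/v_u)$ and $v_u\ln(M_2/v_u)$, respectively. A bundle contributes at most $y_{uw}\ln(o_ui_w/y_{uw})$, where $o_u$ counts the outlets of $u$ and $i_w$ the inlets of $w$. These counts are 1, except for the $M_1$ outlets of the row hub and the $M_2$ inlets of the column hub. Thus $\ln M_r$ occurs with a total coefficient equal to twice the flow through its hub, and

$$H(x)\le2\delta\ln M+\sum_uv_u\ln\frac{\xi_u}{v_u}+\sum_{u,w}y_{uw}\ln\frac1{y_{uw}},$$

where $\xi_u=1-v_u$ for a pair and $\xi_u=1$ for a hub.

(iii) *Comparing with a geometric distribution.* Let $\alpha>0$. For fixed $u$, the numbers $d(u,w)$ are distinct positive integers. The weights $p_w=\alpha(1+\alpha)^{-d(u,w)}$ therefore sum to at most 1. By Eq. (A1),

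$$\sum_wy_{uw}\ln\frac1{y_{uw}}\le v_u\ln\frac1{\alpha v_u}+\ln(1+\alpha)\sum_wy_{uw}\,d(u,w).$$

Summing over $u$ and using Eq. (C3), we obtain

$$H(x)\le2\delta\ln M+K'\delta\ln(1+\alpha)+\sum_uv_u\ln\frac{\xi_u}{\alpha v_u^2}.\tag{C4}$$

(iv) *Choosing $\alpha$.* The maximum of $v\ln[1/(\alpha v^2)]$ over $v>0$ is $2/(e\sqrt\alpha)$. With $X=1/\delta\ge2$, Eq. (C1) follows if some $\alpha$ satisfies

$$\ln(1+\alpha)+\frac{2X}{e\sqrt\alpha}<2\ln(1+X).$$

For $X\ge4$, take $\alpha=X^2/e^2$. The left side is $\ln(X^2+e^2)$, and $e^2<2X+1$.

For $2\le X\le4$, take $\alpha=X^2/4$. Since $e^{4/e}<4.4$, the left side is below $\ln(4.4+1.1X^2)$. The difference

$$4.4+1.1X^2-(1+X)^2=0.1X^2-2X+3.4$$

is convex and negative at $X=2$ and $X=4$, hence negative in between. This proves Eq. (C1).

For Eq. (C2), use Eq. (C4) with all $K$ blocks, $\delta=1/2$, and $\alpha=1$. Each hub contributes at most $2/e$ to the last sum. Each pair contributes $g(v_u)$, where $g(v)=v\ln[(1-v)/v^2]$. On $(0,1)$,

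$$g''(v)=-\frac2v-\frac1{1-v}-\frac1{(1-v)^2}\le-4.$$

Moreover, $g(1/4)=\frac14\ln12<0.6213$ and $g'(1/4)=\ln12-\frac73\in(0,0.152)$. Taylor's formula gives $g\le0.6213+0.152^2/8<5/8$, and Eq. (C2) follows. ■

### 2. From entropy to error

If $x\le\epsilon$ is a circulation, then (F1), Eq. (6), and the monotonicity of $\ell$ give

$$\beta c(x)=\sum_ax(a)\ell(\epsilon(a))\le H(x).\tag{C5}$$

*Lemma 2.* Let $x\le\epsilon$ be a circulation supported in $K'$ blocks and cut by $A$, with $c(x)\ge D\,x(A)$. If $\theta'=(\beta D-2\ln M)/(2K')\ge\ln3$, then $x(A)<b(\theta')$.

*Proof.* Otherwise, scale $x$ down until $x(A)=\delta=b(\theta')\le1/2$. The hypotheses still hold, and $\ln(1+1/\delta)=\theta'$. Equations (C5) and (C1) then give the contradiction

$$\beta D\le H(x)/\delta<2\ln M+2K'\theta'=\beta D.\qquad\blacksquare$$

To prove Theorem 2, apply (F2) to $\epsilon$ with $A=\{a\}$, and decompose the resulting circulation $x$ by (F1). All its cycles contain $a$. Let $x_m$ be the weighted sum of those in $\Gamma_m$.

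The circulation $x_m\le\epsilon$ is supported in $K_m$ blocks and satisfies $c(x_m)\ge D_mx_m(a)$. It is cut by $\{a\}$, since its support lies in that of $x$. Lemma 2 gives $x_m(a)<b(\theta_m)$. As $\epsilon(a)=\sum_mx_m(a)$, Theorem 2 follows.

Theorem 1 is the case of a single family, with $D_1=\Delta_a$ and $K_1=K$. ■

## APPENDIX D: PROOF OF THEOREM 3: THE WORST-CASE ERROR

Let $\mathcal R_n$ be the residual graph of a balanced problem of size $n\ge2$. It has $n$ pairs and no hub. A circulation $x$ on $\mathcal R_n$ is *rooted, with value* $\delta\in(0,1/2]$, if the internal arc of some pair, the root, cuts $x$ and carries the flow $\delta$. By (F1), $x\le\delta$.

The *length* of a cycle $\gamma$ of the support is $\sum_{a\in\gamma}\ell(x(a))$. Let $\Lambda(x)$ be the smallest such length.

*Lemma 3.* Let $x$ be rooted on $\mathcal R_k$ with value $\delta$, and let

$$0<\tau<\Lambda(x)+2\sigma\ell(\delta)+2\ln M.$$

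For every $\beta$, there is a positive $N_1\times N_2$ cost matrix with a unique optimum such that $\beta\Delta>\tau$ and some entry of $\overline G_\beta$ has an error larger than $\delta$.

*Proof.* Let pair 1 be the root. If $\sigma>0$, replace each arc $r_m\to q_1$, of flow $y$, by the following paths, with $i,j>k$. The flow $y$ is shared equally among them.

| Case | Paths | Total flows on the successive arcs |
|---|---|---|
| $N_1,N_2>k$ | $r_m\to s\to r_i\to q_j\to t\to q_1$ | $y,\ \delta/M_1,\ \delta/M,\ \delta/M_2,\ \delta$ |
| $N_1>k=N_2$ | $r_m\to s\to r_i\to q_1$ | $y,\ \delta/M_1,\ \delta/M_1$ |
| $N_2>k=N_1$ | $r_m\to q_j\to t\to q_1$ | $y/M_2,\ \delta/M_2,\ \delta$ |

Call the result $x'$, with $x'=x$ if $\sigma=0$. Each cycle of its support comes from a cycle of the support of $x$. Since $\ell(y/n)\ge\ell(y)+\ln n$ for $n\ge1$, its length is at least $\Lambda(x)+2\sigma\ell(\delta)+2\ln M$.

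Let $x^0>0$ be the circulation of the uniform matrix in $\mathcal P$. For small $\eta>0$, Property 1(c) provides a positive cost matrix with $\epsilon=x'+\eta x^0$. Let $\eta\to0$ in Eq. (6). For a cycle in the support of $x'$, the quantity $\beta c(\gamma)$ tends to its length. For any other cycle, it tends to $+\infty$.

For small $\eta$, all cycles therefore satisfy $\beta c(\gamma)>\tau$. By (F1) and Property 1(a), $G^*$ is the unique optimum and $\beta\Delta>\tau$. The error on the entry $(1,1)$ is $\delta+\eta x^0(q_1\to r_1)>\delta$. ■

Now take $0<\delta<h(\theta(\tau))$, and let $x$ carry the flow $\delta$ around one cycle through all $k$ pairs. Then $\Lambda(x)=2k\ell(\delta)$, and $2K\ell(\delta)+2\ln M>\tau$. Lemma 3 gives $E(\tau)>\delta$. Letting $\delta$ increase to $h(\theta(\tau))$ proves the lower bound. The upper bound is Eq. (8). ■

## APPENDIX E: PROOF OF THEOREM 4: THE ROUND-OFF THRESHOLD

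### 1. The explicit upper bound

Suppose that $\epsilon(a)\ge1/2$. By (F2) and scaling, there is a circulation $x\le\epsilon$ that is cut by $\{a\}$ and has $x(a)=1/2$. Then $c(x)\ge\Delta_a/2$. Equations (C5) and (C2) give

$$\beta\Delta_a\le2H(x)<2\ln M+1.95k+2.17\sigma.$$

Since $\sigma\le2$, this proves (a) and the upper bound in (b).

### 2. The explicit lower bound

Let $\Lambda_n\ge0$ be the supremum of $\Lambda(x)$ over the rooted circulations of value $1/2$ on $\mathcal R_n$.

For $k\ge3$, let $p=\lfloor(k-1)/2\rfloor$. Arrange the root and $p$ layers of two pairs each in a ring, leaving any remaining pair unused. Assign the flows as follows:

- $1/2$ on the internal arc of the root;
- $1/4$ on each internal arc of the layers;
- $1/4$ on each arc from the root to the first layer, and from the last layer to the root;
- $1/8$ on each of the four arcs from one layer to the next.

This is a rooted circulation. Each of its cycles has length $(p+2)\ln3+(p-1)\ln7>p\ln21$. Together with Lemma 3, this gives

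$$\Lambda_k\ge\frac{k-2}2\ln21,\qquad B\ge\Lambda_k+2\ln M.\tag{E1}$$

As $\frac12\ln21>1.52$, part (b) is proved.

### 3. The constant κ

Take rooted circulations of value $1/2$ on disjoint copies of $\mathcal R_n$ and $\mathcal R_{n'}$. Redirect the arcs entering each root to the inlet of the other root. The result is a rooted circulation on $\mathcal R_{n+n'}$, and each of its cycles is formed by joining one cycle from each copy. Hence $\Lambda_{n+n'}\ge\Lambda_n+\Lambda_{n'}$. By Fekete's lemma on superadditive sequences,

$$\kappa=\lim_{n\to\infty}\frac{\Lambda_n}n=\sup_{n\ge2}\frac{\Lambda_n}n$$

exists. Equation (E1) gives $\kappa\ge\frac12\ln21$.

The cycle weights of a rooted circulation of value $1/2$ sum to $1/2$, so $\Lambda(x)\le2H(x)$. Equation (C2), applied to $\mathcal R_n$, then gives $\kappa\le\frac54+\ln2$.

### 4. The matching upper bound

Suppose again that $\epsilon(a)\ge1/2$. Take $x$ as in part 1 of this Appendix, decomposed into weighted cycles, and let $\eta=1/(4K^3)$. As long as some bundle has a total flow in $(0,\eta)$, delete all cycles that use it. Each bundle is emptied at most once, so the deleted weight is at most $K^2\eta$.

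In the remaining circulation $x'$, every bundle in use carries at least $\eta$. Also $x'(a)=\rho/2$, where $1-1/(2K)\le\rho\le1$. Let $v_u$ and $y_{uw}$ be the block and bundle flows of $x'$.

The numbers $v_u/\rho$ and $y_{uw}/\rho$ define a circulation on $\mathcal R_K$. Any cycle of its support lifts to a cycle in the support of $x'$: choose an arc of positive flow in each bundle, and connect these arcs by internal arcs, which have positive flow by conservation. Every such lift contains $a$. The circulation on $\mathcal R_K$ is thus rooted at the block containing the tail of $a$, with value $1/2$. One of its cycles has length at most $\Lambda_K\le\kappa K$.

For $0<z\le1/2$,

$$\ell(\rho z)-\ell(z)\le\ln\frac{2-\rho}\rho\le\frac4{3K}.$$

That cycle has at most $2K$ arcs. Its terms $\ell(v_u)$ and $\ell(y_{uw})$, all nonnegative, therefore sum to at most $\kappa K+3$.

Lift this cycle at random, choosing the arc in each bundle with probability proportional to its flow. An arc of the lift that touches no free row or column carries exactly the corresponding $v_u$ or $y_{uw}$. At most four other arcs occur.

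If an arc fills one of these other positions with probability $\pi$, its flow is at least $\eta\pi$. For a position with $m$ possible arcs, Eq. (A1) bounds the expected value of $\ell$ by $\ln(m/\eta)$. The choice of a free row affects two positions, and so does the choice of a free column. The product of the numbers $m$ is therefore at most $M^2$.

It follows that some lift $\gamma$ satisfies

$$\beta\Delta_a\le\beta c(\gamma)\le\sum_{a'\in\gamma}\ell(x'(a'))\le\kappa K+3+2\ln M+4\ln(4K^3).$$

Combining this with Eq. (E1), we find

$$\Lambda_k\le B-2\ln M\le\kappa(k+2)+12\ln(k+2)+9.$$

Both outer terms are $\kappa k+o(k)$ and do not depend on $N_1$ or $N_2$. This proves (c). ■

## APPENDIX F: PROOF OF THEOREM 5: THE STOPPING TEST

Two entries larger than $1/2$ cannot share a row or a column, so the $k$ large entries form a $k$-assignment. The rows and columns containing them have sums larger than $1/2$. With the other hypotheses, this shows that $\epsilon(a)<1/2$ on every arc of the residual graph of this assignment.

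By Eq. (6), every cycle has positive cost. By (F1) and Property 1(a), every other assignment then has a strictly larger energy. The converse is Theorem 4(a), applied to all variables. ■

## APPENDIX G: PROOF OF THEOREM 6: DEGENERATE PROBLEMS

Fix an optimal assignment $G^*$, and let $\epsilon_\infty$ be the circulation of $\overline G_\infty$. Call an arc $a$ *soft* if $\Delta_a=0$, and *rigid* otherwise.

On rigid arcs, $\epsilon_\infty=0$ and $\Delta_a\ge\Delta$, so Theorem 1 gives the result. On soft arcs, $0<\epsilon_\infty<1$. Indeed, this holds for the average of all optimal assignments, and $f$ has infinite slope at 0 and 1.

By (F1), each soft arc lies on a cycle of zero cost, and all arcs of such a cycle are soft. Hence the reduced costs $\hat c$ of (F4) vanish on soft arcs. Moreover, each connected component of the graph of soft arcs is strongly connected.

Fix a soft arc $a$. Let $W$ be the node set of its component, and let $A$ be the set of rigid arcs with their tail in $W$.

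### 1. Bounding the flow on A

Let $\gamma$ be a cycle. From each arc of $\gamma\cap A$, follow $\gamma$ until it next reaches $W$. This gives $|\gamma\cap A|$ arc-disjoint paths with no interior node in $W$.

Each of these paths can be closed into a cycle by a path of soft arcs in $W$, possibly empty. That cycle contains a rigid arc and so costs at least $\Delta$. Each path therefore has reduced cost at least $\Delta$. Since $\hat c\ge0$,

$$c(\gamma)\ge\Delta\,|\gamma\cap A|.$$

By (F1), $c(x)\ge\Delta\,x(A)$ for every circulation $x$. Applying (F2) and Lemma 2 with $K'=K$ gives

$$\epsilon(A)<b(\theta(\beta\Delta)).\tag{G1}$$

### 2. Comparing with the zero-temperature limit

The difference $w=\epsilon-\epsilon_\infty$ is conserved at every node. Reverse the arcs where it is negative, all of which are soft. Then $|w|$ is a circulation on the reoriented graph.

Suppose that its support contains a cycle made only of soft arcs. Let $\chi$ be the sign of $w$ on that cycle, and 0 elsewhere. Then $\chi$ is conserved at every node of the original graph, and

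$$\sum_{a'}\chi(a')c(a')=\sum_{a'}\chi(a')\hat c(a')=0.$$

Both $\epsilon$ and $\epsilon_\infty$ can thus be varied along $\pm\chi$ without changing their energies. The entropy is stationary under both variations, so

$$\sum_{a'}\chi(a')\,[\ell(\epsilon(a'))-\ell(\epsilon_\infty(a'))]=0.$$

This is impossible: $\ell$ is strictly decreasing, so every term on the cycle is negative.

Now decompose $|w|$ by (F1). Every cycle through $a$ contains a rigid arc. The first rigid arc after $a$ has its tail in $W$, and so belongs to $A$. Therefore

$$|\overline G_\beta(a)-\overline G_\infty(a)|=|w(a)|\le\sum_{a'\in A}|w(a')|=\epsilon(A).$$

Equation (G1) completes the proof. ■

---

[1] M. Dell'Amico and S. Martello, Discrete Appl. Math. **76**, 103 (1997).

[2] J. J. Kosowsky and A. L. Yuille, Neural Netw. **7**, 477 (1994).

[3] P. Koehl and H. Orland, Phys. Rev. E **103**, 042101 (2021).

[4] P. Koehl and H. Orland, Phys. Rev. E **110**, 014108 (2024).

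[5] R. Cominetti and J. San Martín, Math. Program. **67**, 169 (1994).

[6] M. Sharify, S. Gaubert, and L. Grigori, arXiv:1104.3830.

[7] J. Weed, arXiv:1806.01879.

[8] J. Müller, S. Çaycı, and G. Montúfar, arXiv:2403.19448.

[9] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall, Englewood Cliffs, NJ, 1993).

[10] E. Bernton, P. Ghosal, and M. Nutz, arXiv:2102.04397.

[11] É. Tardos, Combinatorica **5**, 247 (1985).

[12] R. A. Brualdi and G. M. Lee, Linear Algebra Appl. **19**, 33 (1978).

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, Hoboken, NJ, 2006).
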